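\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\RARG}{\hat{\mathcal U}_m^{RARG}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\Sym}{Sym}

\title{Reference-Guided Estimation of the Principal Component Subspace with Two Moments: Optimal Accuracy and the Exact Sample Size}
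\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reference-guided and James--Stein estimators improve the sample principal component (PC) subspace when the dimension $p$ grows and the sample size $n$ is fixed. Their guarantees require the noise in all observations to have asymptotically equal length, which fails even for the multivariate $t$-distribution. We remove this requirement. The observations are independent and identically distributed, with an unknown mean and a covariance matrix having $m\le n-2$ spikes of order $p$ and otherwise bounded spectrum. Beyond this we assume only that the leading scores have a limiting density and that the noise does not vanish. We find the smallest principal angles that an estimator can achieve uniformly over means and over rotations fixing the references. If the limiting alignment between the references and the true subspace has rank $k$, these angles are attainable throughout the model class if and only if
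\[
\tbinom{n-m}{2}+k(n-m-1)>n .
\]
In that case a tuning-free estimator attains them at rate $p^{-1/2}$, and its angles have the same limit law for every Gaussian scale mixture as for Gaussian data. Otherwise no estimator attains them even on the $t$-family. When the only reference is the equal-weight direction, and it is informative but imperfect, the same inequality decides whether a portfolio of vanishing variance can be built. The proof also settles generic identifiability of classical factor analysis on the Ledermann bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

In high-dimension, low-sample size (HDLSS) asymptotics \citep{Hall2005,Jung2009}, the dimension $p$ tends to infinity and the sample size $n$ stays fixed. If $m$ eigenvalues of the covariance matrix are of order $p$, the sample PC subspace keeps a random, nonzero distance from the true PC subspace $\cU_m$ \citep{Jung2012}. \citet{Yoon2024} showed how to reduce this distance with a few \emph{reference directions}, fixed vectors thought to be close to $\cU_m$. Their main observation is that each reference can be turned, using the data alone, into a vector asymptotically orthogonal to $\cU_m$. The Adaptive Reference-Guided (ARG) estimator is an orthogonal complement of these vectors. It needs only $m+2$ observations, and it coincides with the James--Stein estimator of \citet{Shkolnik2025}. In finance, a vector orthogonal to $\cU_m$ is a portfolio without factor risk.

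The construction rests on a mixing condition across variables, which makes the noise in every observation equally long in the limit. One random scale shared by the variables destroys this property. Such a scale is present in the multivariate $t$-distribution, and in asset returns with a common volatility. The loss can be severe. In the simulations of \citet{Yoon2024} with $n=40$, $p=2000$ and a reference \emph{equal} to the true direction, the mean angle of the ARG estimator is $0.05$ radians for Gaussian data and $1.30$ radians for $t_5$ data. This raises a basic question: with finitely many observations, how much of reference-guided estimation follows from the spiked covariance alone?

We answer it for independent, identically distributed observations with $n\ge m+2$. We assume two moments, a limiting density for the leading scores, and nonvanishing noise. The dependence among the variables is otherwise arbitrary. Let $k$ be the rank of the limiting matrix of inner products between the references and a basis of $\cU_m$. The answer depends on the inequality
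\begin{equation}\label{eq:threshold}
c:=\binom{n-m}{2}+k(n-m-1)>n .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item The projection of $\cU_m$ onto the span of the references and the centered data is an oracle that no estimator can beat uniformly over means and over rotations fixing the references (Theorem~\ref{thm:lower}). Its principal angles are explicit (Lemma~\ref{lem:angles}).
\item If \eqref{eq:threshold} holds, a \emph{reweighted ARG} (RARG) estimator attains the oracle at rate $p^{-1/2}$ without knowing $k$ or the distribution (Theorem~\ref{thm:upper}). Its angles have the Gaussian limit law for every Gaussian scale mixture. If the mixing law has a density and no combination of the references is perfectly aligned with $\cU_m$, it is strictly better than the ARG estimator (Corollary~\ref{cor:elliptical}).
\item If \eqref{eq:threshold} fails, no estimator attains the oracle on the whole $t$-family, even with known degrees of freedom. For $k\ge1$, it is then also impossible to estimate how informative the references are, or to remove their factor risk (Theorem~\ref{thm:necessity}).
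\end{enumerate}
The references therefore have a second role. Besides improving accuracy, they substitute for observations. Without them, about $m+\sqrt{2m}$ observations are needed for large $m$. If $k>m/2$, then $m+3$ suffice. The sample size $m+2$ is never enough.

James--Stein correction of eigenvectors was developed by \citet{Goldberg2022}, \citet{Shkolnik2022}, \citet{Goldberg2023} and \citet{Gurdogan2024}, and \citet{Seong2026} carried it to the regime of proportional $p$ and $n$. These works also impose conditions that equalize the noise lengths. The impossibility results of \citet{Gurdogan2026} and \citet{Bernstein2026} concern the orientation of individual directions inside $\cU_m$, whereas ours concerns the subspace itself. In econometrics, unequal noise levels are handled by factor analysis of the $n\times n$ Gram matrix \citep{Jones2001,Fortin2024}, and fixed averages of the variables serve as proxies for the scores \citep{Pesaran2006}. Our estimator combines these two devices with the orthogonal-complement construction of \citet{Yoon2024}.

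Inequality \eqref{eq:threshold} is a relative of the bound of \citet{Ledermann1937}. \citet{Bekker1997} proved that classical factor analysis is generically identifiable strictly inside that bound. We need to allow for references and an unknown mean, and for this we adapt the stress-matrix argument of \citet{Connelly2005}; see also \citet{Singer2010}. An exact threshold also requires the case of equality, which \citet{Sturma2025} list as open even in the classical model. We resolve it by finding a fold singularity, and Proposition~\ref{prop:ledermann} records the classical consequence.

\section{Asymptotics of the Gram matrix and the oracle subspace}\label{sec:asymp}

Let $X_1,\dots,X_n\in\Real^p$ be independent and identically distributed, with unknown mean $\mu$ and covariance matrix $\Sigma$, and put $X=[X_1,\dots,X_n]$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. The columns of $U\in\Real^{p\times m}$ are an orthonormal basis of $\cU_m$, the span of the first $m$ eigenvectors. Write
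\[
X_i=\mu+\sqrt p\,Uw_i+e_i,\qquad U^\top e_i=0,\qquad \xi_i=\norm{e_i}^2/p .
\]
We call $w_i$ the \emph{scores} and $\xi_i$ the \emph{noise level} of $X_i$. The references, after orthonormalization, are the columns of a known nonrandom matrix $V\in\Real^{p\times r}$, where $r=0$ is allowed. A \emph{model} is a sequence of distributions indexed by $p$. All limits are taken as $p\to\infty$ with $n,m,r$ fixed.

\begin{Assumption}\label{a:spike}
$1\le m\le n-2$, $\lambda_1=O(p)$ and $\lambda_{m+1}=O(1)$.
\end{Assumption}

\begin{Assumption}\label{a:nondeg}
The vector $w_1$ converges in distribution to an absolutely continuous law on $\Real^m$, and $1/\xi_1=O_P(1)$.
\end{Assumption}

\begin{Assumption}\label{a:ref}
The $m\times r$ matrix $A_p=U^\top V$ converges to a matrix $A$ of rank $k$.
\end{Assumption}

Assumption~\ref{a:nondeg} forces $\lambda_m$ to be of order $p$. It allows $\xi_1$ to remain random, to depend on $w_1$, and to have no limit law. In contrast, the fourth-moment and $\rho$-mixing conditions of \citet{Yoon2024} make $\xi_1$ converge to a constant $\tau^2$.

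We write $\col(M)$, $M^+$ and $\sigma_j(M)$ for the column space, pseudoinverse and $j$th largest singular value of $M$. The orthogonal projection onto $\cT$ is $P_\cT$, and $\theta_1\le\dots\le\theta_m$ denote principal angles. Put $N=n-1$, and let the columns of $C\in\Real^{n\times N}$ be an orthonormal basis of $1_n^\perp$. Define
\[
W=C^\top[w_1,\dots,w_n]^\top,\qquad \Delta(\xi)=C^\top\diag(\xi)C,\qquad Y=[V,\;XC/\sqrt p\,].
\]
Then
\begin{equation}\label{eq:blocks}
Y^\top Y=\begin{pmatrix}I_r&F^\top\\F&G\end{pmatrix},\qquad
Y^\top U=L:=\begin{pmatrix}A_p^\top\\W\end{pmatrix},
\end{equation}
where the first identity defines the observable matrices $F$ and $G$. They are described by the polynomial map
\[
f(W,A,\xi)=\big(WW^\top+\Delta(\xi),\;WA\big).
\]

\begin{lem}\label{lem:gram}
Under Assumptions \ref{a:spike}--\ref{a:ref}, the sequence $\phi_p=(W,A_p,\xi)$ is tight and
$(G,F)=f(\phi_p)+O_P(p^{-1/2})$. The matrices $Y^\top Y$, $(Y^\top Y)^{-1}$ and $(W^\top W)^{-1}$ are $O_P(1)$.
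\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
The covariance matrix $\Sigma_e$ of $e_i$ has norm $\lambda_{m+1}$. Hence $\mathbb E\xi_i\le\lambda_{m+1}$ and $\mathbb E\Vert V^\top e_i\Vert^2\le r\lambda_{m+1}$. For $i\ne j$, independence gives $\mathbb E(e_i^\top e_j)^2=\tr\Sigma_e^2\le p\lambda_{m+1}^2$. These bounds give tightness, the expansion of $(G,F)$, and $Y^\top Y=O_P(1)$. With $R=I_m-A_pA_p^\top\succeq0$, the Schur complement of $I_r$ in $Y^\top Y$ is
\begin{equation}\label{eq:schur}
G-FF^\top=WRW^\top+\Delta(\xi)+O_P(p^{-1/2}).
\end{equation}
Its smallest eigenvalue is at least $\min_i\xi_i-o_P(1)$, so $(Y^\top Y)^{-1}=O_P(1)$. Finally, the limit law of $W$ is absolutely continuous and so is concentrated on matrices of rank $m$.
\end{proof}

Let $\cT=\col(Y)$. The \emph{oracle subspace} is $\cU^*=\col(U^*)$, where
\[
U^*=P_\cT U=Y(Y^\top Y)^{-1}L .
\]
Since $Y^\top U^*=L$, Lemma~\ref{lem:gram} gives $1/\sigma_m(U^*)=O_P(1)$. Let $P^*$ be the projection onto $\cU^*$ and put $\theta_j^*=\theta_j(\cU^*,\cU_m)$. Then $P^*U=U^*$ and $\cos\theta_j^*=\sigma_j(U^*)$.

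\begin{lem}\label{lem:angles}
Under Assumptions \ref{a:spike}--\ref{a:ref}, the numbers $\sin^2\theta_j^*$ are, up to $O_P(p^{-1/2})$, the eigenvalues of
\begin{equation}\label{eq:angles}
R^{1/2}\big(I_m+R^{1/2}\Omega_\xi R^{1/2}\big)^{-1}R^{1/2},\qquad
\Omega_\xi=\sum_{i=1}^n\frac{(w_i-\bar w_\xi)(w_i-\bar w_\xi)^\top}{\xi_i},
\end{equation}
where $\bar w_\xi$ is the average of the $w_i$ with weights proportional to $1/\xi_i$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:angles}]
The space $\cT$ is the orthogonal sum of $\col(V)$ and the column space of $X_\perp=(I_p-VV^\top)XC/\sqrt p$. We have $X_\perp^\top X_\perp=G-FF^\top$ and $X_\perp^\top U=W-FA_p^\top=WR+O_P(p^{-1/2})$. By \eqref{eq:schur},
\begin{equation}\label{eq:captured}
U^\top(P_\cT-VV^\top)U=RW^\top\{WRW^\top+\Delta(\xi)\}^{-1}WR+O_P(p^{-1/2}).
\end{equation}
Subtracting this from $R$ gives $U^\top(I_p-P_\cT)U$, whose eigenvalues are the $\sin^2\theta^*_j$. The Woodbury identity yields \eqref{eq:angles} with $W^\top\Delta(\xi)^{-1}W$ in place of $\Omega_\xi$. These two matrices are equal because, for $\Xi=\diag(\xi)$,
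\[
C(C^\top\Xi C)^{-1}C^\top=\Xi^{-1}-\Xi^{-1}1_n1_n^\top\Xi^{-1}/(1_n^\top\Xi^{-1}1_n).\qedhere
\]
\end{proof}

We next show that directions outside $\cT$ cannot be found. Let $\mathbb O_V$ be the group of orthogonal $p\times p$ matrices $O$ with $OV=V$. The argument is the usual averaging over a group.

\begin{lem}\label{lem:invariance}
Fix $p>r+n$. Suppose the distribution of the data is itself drawn at random, so that the joint law of $(X-\mu1_n^\top,U)$ is invariant under $\mathbb O_V$, and $\mu\sim N(0,t^2I_p)$ is independent of all other underlying variables. For large enough $t$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Up to total variation distance $1/p$, the sample mean $\bar X$ is independent of those other variables.
\item Every matrix-valued statistic $T$ with $p$ rows and $\norm T_F\le1$ satisfies
\[
\mathbb E\Vert T^\top(U-U^*)\Vert_F^2\le(m+1)/(p-r-n).
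\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:invariance}]
Given the other variables, $\bar X$ is normal with covariance $t^2I_p$ and a mean that does not depend on $t$. Its total variation distance from $N(0,t^2I_p)$ tends to zero as $t\to\infty$, and dominated convergence gives (i).

The quantity in (ii) is at most one. At a cost of $1/p$, we may therefore take $T$ to be a function of $XC$ and an independent variable. Given $XC$, the law of $U$ is invariant under the orthogonal maps that fix $\cT$ pointwise. Each column of $U-U^*$ is thus spherically symmetric in $\cT^\perp$ and has length at most one. Its conditional second moment matrix is at most $I_p/(p-r-n)$, which proves (ii).
\end{proof}

\begin{thm}\label{thm:lower}
Take any model satisfying Assumptions \ref{a:spike}--\ref{a:ref} and any $m$-dimensional subspace estimator $\hat\cU$. There are nonrandom $O_p\in\mathbb O_V$ and $\mu_p\in\Real^p$ such that, when the observations are $\mu_p+O_p(X_i-\mu)$,
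\[
\cos\theta_j(\hat\cU,O_p\,\cU_m)\le\cos\theta_j^*+O_P(p^{-1/2}),\qquad j=1,\dots,m .
\]
The transformed model has the same eigenvalues, scores, noise levels, alignment $A_p$ and oracle angles as the original one.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The last sentence is immediate. Draw $O$ from the Haar measure on $\mathbb O_V$, and draw the mean as in Lemma~\ref{lem:invariance}. Let $U,U^*$ refer to the transformed model, and let $\hat U$ be an orthonormal basis of $\hat\cU$. Apply the lemma to $T=\hat U/\sqrt m$, and choose $(O_p,\mu_p)$ at which the conditional expectation is at most its average. Then $\hat U^\top(U-U^*)=O_P(p^{-1/2})$. Weyl's inequality gives $\sigma_j(\hat U^\top U)\le\sigma_j(U^*)+O_P(p^{-1/2})$.
\end{proof}

\section{The reweighted ARG estimator}

\subsection{Recovering the noise levels}

By \eqref{eq:blocks}, a vector $Yx$ is orthogonal to $\cU_m$ exactly when $L^\top x=0$. We therefore need $\col(L)$, and Lemma~\ref{lem:gram} suggests finding it by inverting $f$.

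The single-spike, single-reference case shows how a reference helps. If $A=a\ne0$, then $F\approx aW$ reveals the scores up to scale, so
\[
G\approx a^{-2}FF^\top+\Delta(\xi).
\]
This is a linear system of $\binom n2$ equations in the $n+1$ unknowns $a^{-2},\xi_1,\dots,\xi_n$. It has enough equations when $n\ge4$, in agreement with \eqref{eq:threshold}. For $|a|<1$, Lemma~\ref{lem:angles} reads
\[
\cot^2\theta_1^*=\frac{a^2}{1-a^2}+\Omega_\xi+o_P(1).
\]
When all $\xi_i$ tend to $\tau^2$, this is the limit in Theorem~5 of \citet{Yoon2024}.

In general the system is nonlinear, and counting equations does not decide uniqueness. Let $\Phi=\Real^{N\times m}\times\Real^{m\times r}\times\Real^n$ be the domain of $f$. An orthogonal $m\times m$ matrix $O$ acts on $\phi=(W,A,\xi)$ by $\phi O=(WO,O^\top A,\xi)$, leaving $f$ unchanged. The action is free where $\rank W=m$, so the orbits of these points form a manifold $\bar\Phi$. Call $\phi$ \emph{identified} if $\rank W=m$, the set $f^{-1}(f(\phi))$ is the orbit of $\phi$, and $f$ is an immersion at $\phi$ as a map on $\bar\Phi$. Finally, put
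\[
\psi(\phi)=A^\top A\quad\text{if }k\ge1,\qquad\qquad \psi(\phi)=WW^+\quad\text{if }k=0 .
\]

\begin{lem}\label{lem:ident}
Let $1\le m\le n-2$ and $0\le k\le\min(m,r)$, and let $c$ be as in \eqref{eq:threshold}.
\begin{enumerate}[label=(\roman*)]
\item Suppose $c>n$. For every $A$ of rank $k$ and Lebesgue-almost every $W$, the point $(W,A,\xi)$ is identified for all $\xi$.
\item Suppose $c\le n$ and $r=k$. There is no Borel function $g$ such that $\psi=g\circ f$ almost everywhere on $\Phi_\circ=\{\phi:\norm A_2<1,\ \min_i\xi_i>0\}$.
\end{enumerate}
\end{lem}

The proof is in Appendix~S1.

\subsection{Attaining the oracle}

Let $\Phi_+=\{\phi:\norm A_2\le1,\ \min_i\xi_i\ge0\}$. The map $f$ is proper on $\Phi_+$, since the trace of its first component is $\norm W_F^2+(1-1/n)\sum_i\xi_i$. Let $\hat\phi=(\hat W,\hat A,\hat\xi)$ be a measurable minimizer of the Euclidean norm $\norm{(G,F)-f(\phi)}$ over $\Phi_+$. The dimension of this least squares problem does not depend on $p$. Stack $\hat A^\top$ above $\hat W$ to form $\hat L$, and define
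\[
\RARG=\col\{Y(Y^\top Y)^{-1}\hat L\}.
\]
This is the orthogonal complement of $\{Yx:\hat L^\top x=0\}$ in $\cT$. With $\hat P$ the projection onto $\RARG$, define also
\[
\hat D=(I_p-\hat P)V\{V^\top(I_p-\hat P)V\}^{-1}.
\]
The columns of $\hat D$ replace the negatively ridged discriminant vectors of \citet{Yoon2024}. If a matrix in these definitions lacks full rank, take an arbitrary $m$-dimensional subspace or $\hat D=V$, respectively. In all cases $V^\top\hat D=I_r$.

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{a:spike}--\ref{a:ref} and \eqref{eq:threshold} hold.
\begin{enumerate}[label=(\roman*)]
\item $\Vert\hat P-P^*\Vert_2=O_P(p^{-1/2})$, and $\theta_j(\RARG,\cU_m)=\theta_j^*+O_P(p^{-1/2})$ for $j=1,\dots,m$.
\item $\hat A^\top\hat A=A_p^\top A_p+O_P(p^{-1/2})$.
\item If $\norm A_2<1$, then $U^\top\hat D=O_P(p^{-1/2})$ and $\hat D^\top\Sigma\hat D/p=O_P(1/p)$.
\end{enumerate}
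\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $\ell\ge1$, let $\mathcal O_\ell$ be the interior, relative to $\Phi_+$, of the set of $\phi$ such that
\begin{equation}\label{eq:stable}
\min_O\norm{\phi'O-\phi}\le \ell\norm{f(\phi')-f(\phi)}
\end{equation}
for all $\phi'\in\Phi_+$ with $\norm{f(\phi')-f(\phi)}\le1/\ell$. These sets increase with $\ell$, and their union contains every identified $\phi_0\in\Phi_+$. Indeed, the immersion property gives \eqref{eq:stable}, with some constant, for $\phi$ and $\phi'$ in a neighborhood of the orbit of $\phi_0$. Properness and uniqueness force $\phi'$ into that neighborhood once $f(\phi')$ is close to $f(\phi_0)$.

Consider a subsequence along which $\phi_p$ converges in distribution. In the limit, the first component is absolutely continuous and the second is $A$. By Lemma~\ref{lem:ident}(i), the limit is identified almost surely, whatever the dependence between $W$ and $\xi$. The portmanteau theorem gives $\lim_{\ell}\liminf_p\mathbb P(\phi_p\in\mathcal O_\ell)=1$ along the subsequence. Also,
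\[
\Vert f(\hat\phi)-f(\phi_p)\Vert\le2\norm{(G,F)-f(\phi_p)}=O_P(p^{-1/2}).
\]
Every subsequence has such a further subsequence, by tightness. Hence $\hat\phi O=\phi_p+O_P(p^{-1/2})$ for some random orthogonal $O$, which proves (ii).

It follows that $Y(Y^\top Y)^{-1}\hat LO=U^*+O_P(p^{-1/2})$ in operator norm. As $1/\sigma_m(U^*)=O_P(1)$, we get $\Vert\hat P-P^*\Vert_2=O_P(p^{-1/2})$. The cosines and sines of the principal angles are the singular values of $\hat PU$ and $(I_p-\hat P)U$. Both change by at most $\Vert\hat P-P^*\Vert_2$ when $\hat P$ is replaced by $P^*$. This proves (i).

Now let $\norm A_2<1$. The matrix in \eqref{eq:captured} equals $U^{*\top}(I_p-VV^\top)U^*$, and its smallest eigenvalue $\gamma$ satisfies $1/\gamma=O_P(1)$. Since $\norm{U^*}_2\le1$, every unit vector $x\in\cU^*$ has $\Vert V^\top x\Vert^2\le1-\gamma$. Thus $V^\top(I_p-P^*)V\succeq\gamma I_r$, and (i) shows that the inverse in the definition of $\hat D$ is $O_P(1)$. The columns of $(I_p-\hat P)V$ lie in $\cT$, so
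\[
U^\top(I_p-\hat P)V=U^{*\top}(P^*-\hat P)V=O_P(p^{-1/2}).
\]
Part (iii) follows from $\Sigma\preceq\lambda_1UU^\top+\lambda_{m+1}I_p$.
\end{proof}

Under the conditions of Theorem~\ref{thm:upper}, $m$ need not be known. Take the smallest number of spikes for which the least squares residual is at most $p^{-1/4}\norm G_F$. The true $m$ qualifies with probability tending to one. A fit with fewer spikes is a point $\phi'\in\Phi_+$ with $\rank W'<m$. By \eqref{eq:stable}, it has $\norm{f(\phi')-f(\phi_p)}\ge\min\{1,\sigma_m(W)\}/\ell$ whenever $\phi_p\in\mathcal O_\ell$. The rule is therefore consistent.

We now compare with existing methods. Let $\cS\subset\cT$ be the \emph{signal subspace} of \citet{Yoon2024}, spanned by the references and the first $m$ sample PC directions. It contains the sample PC subspace and the ARG estimator. It also contains the estimator of \citet{Seong2026} when that is computed from centered data.

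\begin{cor}\label{cor:elliptical}
Let $X_i=\mu+\eta_i^{1/2}\Sigma^{1/2}Z_i$. Here $Z_i\sim N(0,I_p)$, and $\eta_i>0$ is independent of $Z_i$ and has a fixed law with mean one. Suppose that $m\le n-2$, $\lambda_j/p\to\sigma_j^2>0$ for $j\le m$, $\lambda_{m+1}=O(1)$ and $\sum_{j>m}\lambda_j/p\to\tau^2>0$. Let Assumption \ref{a:ref} hold with $U$ the matrix of leading eigenvectors, and assume \eqref{eq:threshold}.
\begin{enumerate}[label=(\roman*)]
\item The $\sin^2\theta_j(\RARG,\cU_m)$ converge jointly in distribution to the eigenvalues of \eqref{eq:angles}, with $R=I_m-AA^\top$ and with $\Omega_\xi$ replaced by a Wishart matrix with $n-1$ degrees of freedom and scale $\diag(\sigma_j^2/\tau^2)$. The limit does not depend on the law of $\eta_i$.
\item Suppose also that $\eta_i$ has a density and $\norm A_2<1$. There are random variables $\delta_p$, converging in distribution to an almost surely positive limit, such that every $m$-dimensional $\hat\cU\subset\cS$ satisfies
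\[
\sum_{j=1}^m\sin^2\theta_j(\hat\cU,\cU_m)\ge\sum_{j=1}^m\sin^2\theta_j(\RARG,\cU_m)+\delta_p .
\]
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:elliptical}]
Put $z_i=\diag(\sigma_j)U^\top Z_i$. Then $w_i=\eta_i^{1/2}z_i+o_P(1)$ and $\xi_i=\tau^2\eta_i+o_P(1)$, so Assumption~\ref{a:nondeg} holds. Moreover,
\[
\Omega_\xi=\tau^{-2}[z_1,\dots,z_n](I_n-hh^\top)[z_1,\dots,z_n]^\top+o_P(1),
\]
where $h$ is the unit vector proportional to $(\eta_i^{-1/2})_{i\le n}$. Since $h$ is independent of the $z_i$, the leading term has the stated Wishart law. Lemma~\ref{lem:angles} and Theorem~\ref{thm:upper} give (i).

For $\hat\cU\subset\cS$, the sum of squared sines exceeds that of the oracle by
\[
\norm{U^*}_F^2-\Vert P_{\hat\cU}U^*\Vert_F^2\ge\norm{(I_p-P_\cS)U^*}_F^2 .
\]
By Theorem~\ref{thm:upper}, it suffices to show that the right side converges in distribution to a positive limit. We have $\cS=Y(\Real^r\times\mathcal G)$, where $\mathcal G$ is spanned by the first $m$ eigenvectors of $G$. The right side is therefore a function of $(Y^\top Y,L)$, continuous where $Y^\top Y$ is nonsingular and $G$ has simple eigenvalues. The limit of $(W,\xi)$ has a joint density. The discriminant of $WW^\top+\Delta(\xi)$ is a nonzero polynomial, because $\Delta(\xi)$ has simple eigenvalues when the $\xi_i$ are distinct. So the continuous mapping theorem applies.

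In the limit, write $\Delta=\Delta(\xi)$. The last $N$ rows of $(Y^\top Y)^{-1}L$ form the matrix $(WRW^\top+\Delta)^{-1}WR$, whose column space is $\Delta^{-1}\col(W)$. The limiting right side vanishes only if this space equals $\mathcal G$. But $G=WW^\top+\Delta$ maps $\Delta^{-1}\col(W)$ onto $\col(W)$ and maps $\mathcal G$ onto itself. Vanishing therefore requires $\rank[W,\Delta W]\le m$. This algebraic condition fails for some $(W,\xi)$, since $1\le m<N$, and so it has probability zero.
\end{proof}

In particular, with a perfect reference as in the $t_5$ experiment quoted in Section~\ref{sec:intro}, $R=0$ and the RARG estimator is consistent.

\subsection{Necessity of the sample size condition}

We now show that \eqref{eq:threshold} is a limit on all procedures, including those that use more of the data than $(G,F)$.

\begin{thm}\label{thm:necessity}
Let $1\le m\le n-2$ and $0\le k\le\min(m,r)$, and suppose that \eqref{eq:threshold} fails. Fix the references and $\nu>2$. Let $\mathcal M$ be the class of multivariate $t_\nu$ models that satisfy Assumptions \ref{a:spike}--\ref{a:ref} with $\rank A=k$ and $\norm A_2<1$. No sequence of statistics has any one of the following properties for all models in $\mathcal M$.
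\begin{enumerate}[label=(\roman*)]
\item It is an $m$-dimensional subspace $\hat\cU$ with $\theta_j(\hat\cU,\cU_m)\le\theta_j^*+o_P(1)$ for $j=1,\dots,m$.
\item (For $k\ge1$.) It converges in probability to $A^\top A$.
\item (For $k\ge1$.) It is a matrix $D$ with $V^\top D=I_r$ and $D^\top\Sigma D/p\xrightarrow{P}0$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:necessity}]
\emph{Step 1: a random model.}
Draw $A_0$ uniformly from the $m\times k$ matrices of operator norm less than one, and let $A=[A_0,0]\in\Real^{m\times r}$. Let $V_\perp$ be an orthonormal basis of $\col(V)^\perp$. Let $\Gamma$ consist of the first $p-r$ rows of an infinite array of standard normal variables with $m$ columns. Put
\[
\Lambda=VA^\top+p^{-1/2}V_\perp\Gamma(I_m-AA^\top)^{1/2},\qquad
X_i=\mu+\eta_i^{1/2}\big(\sqrt p\,\Lambda z_i+\epsilon_i\big).
\]
Here $z_i\sim N(0,I_m)$, $\epsilon_i\sim N(0,I_p)$, $(\nu-2)/\eta_i\sim\chi^2_\nu$, and $\mu$ is as in Lemma~\ref{lem:invariance}. All of these variables are independent. The invariance required by that lemma holds.

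Given $A_0$, the array and the means, the data are multivariate $t_\nu$ with $\Sigma=p\Lambda\Lambda^\top+I_p$. Almost surely $\Lambda^\top\Lambda\to I_m$. With $U=\Lambda(\Lambda^\top\Lambda)^{-1/2}$, we then have
\[
A_p\to A,\qquad w_i=\eta_i^{1/2}z_i+o_P(1),\qquad \xi_i=\eta_i+o_P(1).
\]
So the model lies in $\mathcal M$ almost surely. By dominated convergence, Lemma~\ref{lem:gram} and any of (i)--(iii) that holds throughout $\mathcal M$ also hold unconditionally. By Lemma~\ref{lem:invariance}(i), we may treat every statistic as a function of $XC$ and an independent variable.

Let $W^\circ=C^\top[\eta_1^{1/2}z_1,\dots,\eta_n^{1/2}z_n]^\top$ and $\phi^\circ=(W^\circ,A_0,\eta)$. This variable has a positive density on the set $\Phi_\circ$ of Lemma~\ref{lem:ident}(ii).

\emph{Step 2: no statistic is consistent for $\psi(\phi^\circ)$.}
Write $(G^\circ,F^\circ)=f(\phi^\circ)$ and $\zeta=V^\top[\eta_1^{1/2}\epsilon_1,\dots,\eta_n^{1/2}\epsilon_n]C$. The law of $(\phi^\circ,\zeta)$ does not depend on $p$, and it has a positive density on $\Phi_\circ\times\Real^{r\times N}$. We have $V^\top XC=\sqrt p\,[F^\circ,0]^\top+\zeta$. Given $(\phi^\circ,\zeta)$, the rows of $V_\perp^\top XC$ are independent centered normal vectors with covariance
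\[
W^\circ(I_m-A_0A_0^\top)W^{\circ\top}+\Delta(\eta)=G^\circ-F^\circ F^{\circ\top}.
\]
Thus, for every $p$, the matrix $XC$ is conditionally independent of $\phi^\circ$ given $(f(\phi^\circ),\zeta)$.

Suppose $\hat\psi-\psi(\phi^\circ)\xrightarrow{P}0$. Draw a fresh copy $\phi'$ from the conditional law of $\phi^\circ$ given $(f(\phi^\circ),\zeta)$. Then $(\hat\psi,\phi')$ has the same law as $(\hat\psi,\phi^\circ)$, so $\hat\psi-\psi(\phi')\xrightarrow{P}0$ as well. The law of $(\phi^\circ,\phi')$ does not depend on $p$, and hence $\psi(\phi')=\psi(\phi^\circ)$ almost surely. The conditional law of $\psi(\phi^\circ)$ is therefore a point mass, that is, $\psi(\phi^\circ)=g(f(\phi^\circ),\zeta)$ almost surely for a Borel function $g$. By Fubini's theorem, some $\zeta_0$ satisfies $\psi=g(f(\cdot),\zeta_0)$ almost everywhere on $\Phi_\circ$. This contradicts Lemma~\ref{lem:ident}(ii), and it rules out (ii).

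\emph{Step 3: property (i) gives such a statistic.}
Let $\hat U$ be an orthonormal basis of $\hat\cU$. Lemma~\ref{lem:invariance}(ii) gives $\hat U^\top U=\hat U^\top U^*+o_P(1)$. Property (i) then implies
\[
\Vert(I_p-\hat U\hat U^\top)U^*\Vert_F^2=\norm{U^*}_F^2-\Vert\hat U^\top U\Vert_F^2+o_P(1)=o_P(1).
\]
Since $1/\sigma_m(U^*)=O_P(1)$, we get $\hat U=U^*T+o_P(1)$, where $T$ and $T^{-1}$ are $O_P(1)$. So the upper and lower blocks of the statistic $Y^\top\hat U$ are
\[
\tilde A^\top=A^\top T+o_P(1),\qquad \tilde W=W^\circ T+o_P(1).
\]
It follows that $\tilde A^\top\tilde W^+F\xrightarrow{P}A^\top A$ and $\tilde W\tilde W^+\xrightarrow{P}W^\circ W^{\circ+}$. This contradicts Step 2 for every $k$.

\emph{Step 4: so does property (iii).}
Since $\Sigma=p\Lambda\Lambda^\top+I_p$, property (iii) implies $U^\top D=o_P(1)$ and $\norm D_F=o_P(\sqrt p)$. Lemma~\ref{lem:invariance}(ii), applied to $D/\norm D_F$, gives $U^{*\top}D=o_P(1)$. Write $P_\cT D=V\alpha+XC\beta/\sqrt p$. The matrices $\alpha,\beta$ are statistics of size $o_P(\sqrt p)$, and $A_p\alpha+W^\top\beta=U^{*\top}D=o_P(1)$. By Lemma~\ref{lem:gram},
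\[
I_r=\alpha+F^\top\beta=\alpha+A_p^\top W^\top\beta+o_P(1)=(I_r-A_p^\top A_p)\alpha+o_P(1).
\]
Hence $I_r-\alpha^{-1}\xrightarrow{P}A^\top A$, again contradicting Step 2.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:necessity} determine the required sample size exactly; see Table~\ref{tab:n}. They also give a dichotomy for portfolios. Take $V=1_p/\sqrt p$ and suppose $0<\norm A_2<1$. The weights $D/\sqrt p$ sum to one, and the portfolio has variance $D^\top\Sigma D/p$. Condition \eqref{eq:threshold} becomes $\binom{n-m}2>m+1$. When it holds, variance $O_P(1/p)$ is achieved in every model. When it fails, no rule makes the variance tend to zero in all $t_\nu$ models.

\begin{table}[t]
\centering
\begin{tabular}{c|c|cccc}
$m$ & $m+2$ & $k=0$ & $k=1$ & $k=2$ & $k=m$\\
\hline\hline
1 & 3 & 5 & 4 & -- & 4\\
2 & 4 & 7 & 6 & 5 & 5\\
5 & 7 & 11 & 10 & 9 & 8\\
10 & 12 & 17 & 16 & 15 & 13\\
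50 & 52 & 62 & 61 & 60 & 53
\end{tabular}
\caption{The smallest $n\ge m+2$ satisfying \eqref{eq:threshold}. The second column is the sample size required by the ARG estimator when the noise levels are equal.}
\label{tab:n}
\end{table}

\section{Discussion}

The optimality in Theorem~\ref{thm:lower} treats the references as the only prior information. An estimator that exploits further structure, such as sparsity, may do better where that structure is present. The threshold relies on the limiting density of the scores, and it may differ for discrete scores. The RARG estimator is defined by a nonconvex least squares problem, whose computation and finite-$p$ behavior we have not studied. Finally, the proof of Theorem~\ref{thm:upper} uses independence only through Lemma~\ref{lem:gram} and the absolute continuity of the limit of $W$. It therefore applies to any time series for which these two facts hold and the noise levels do not vanish.

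\begin{thebibliography}{99}

\bibitem[Bekker and ten Berge(1997)]{Bekker1997}
Bekker, P.~A. and ten Berge, J. M.~F. (1997).
Generic global identification in factor analysis.
{\em Linear Algebra and its Applications}, 264:255--263.

\bibitem[Bernstein et~al.(2026)]{Bernstein2026}
Bernstein, A., Goldberg, L.~R., Gunther, N., Kercheval, A.~N., Lan, T., Lin, Y., and Yao, D. (2026).
Principal component error in high-dimensional factor models.
arXiv no. 2609.20550.

\bibitem[Connelly(2005)]{Connelly2005}
Connelly, R. (2005).
Generic global rigidity.
{\em Discrete \& Computational Geometry}, 33:549--563.

\bibitem[Fortin et~al.(2024)]{Fortin2024}
Fortin, A.-P., Gagliardini, P., and Scaillet, O. (2024).
Latent factor analysis in short panels.
arXiv no. 2306.14004.

\bibitem[Goldberg and Kercheval(2023)]{Goldberg2023}
Goldberg, L.~R. and Kercheval, A.~N. (2023).
James--Stein for the leading eigenvector.
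{\em Proceedings of the National Academy of Sciences}, 120(2):e2207046120.

\bibitem[Goldberg et~al.(2022)]{Goldberg2022}
Goldberg, L.~R., Papanicolaou, A., and Shkolnik, A. (2022).
The dispersion bias.
{\em SIAM Journal on Financial Mathematics}, 13(2):521--550.

\bibitem[Golubitsky and Guillemin(1973)]{Golubitsky1973}
Golubitsky, M. and Guillemin, V. (1973).
{\em Stable Mappings and Their Singularities}. Springer.

\bibitem[Gurdogan and Shkolnik(2024)]{Gurdogan2024}
Gurdogan, H. and Shkolnik, A. (2024).
The quadratic optimization bias of large covariance matrices.
arXiv no. 2410.03053.

\bibitem[Gurdogan and Shkolnik(2026)]{Gurdogan2026}
Gurdogan, H. and Shkolnik, A. (2026).
Recovery limits for eigenvector alignment in HDLSS spiked covariance models.
arXiv no. 2609.23081.

\bibitem[Hall et~al.(2005)]{Hall2005}
Hall, P., Marron, J.~S., and Neeman, A. (2005).
Geometric representation of high dimension, low sample size data.
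{\em Journal of the Royal Statistical Society, Series B}, 67(3):427--444.

\bibitem[Jones(2001)]{Jones2001}
Jones, C.~S. (2001).
Extracting factors from heteroskedastic asset returns.
{\em Journal of Financial Economics}, 62(2):293--325.

\bibitem[Jung and Marron(2009)]{Jung2009}
Jung, S. and Marron, J.~S. (2009).
PCA consistency in high dimension, low sample size context.
{\em The Annals of Statistics}, 37(6B):4104--4130.

\bibitem[Jung et~al.(2012)]{Jung2012}
Jung, S., Sen, A., and Marron, J.~S. (2012).
Boundary behavior in high dimension, low sample size asymptotics of PCA.
{\em Journal of Multivariate Analysis}, 109:190--203.

\bibitem[Ledermann(1937)]{Ledermann1937}
Ledermann, W. (1937).
On the rank of the reduced correlational matrix in multiple-factor analysis.
{\em Psychometrika}, 2:85--93.

\bibitem[Pesaran(2006)]{Pesaran2006}
Pesaran, M.~H. (2006).
Estimation and inference in large heterogeneous panels with a multifactor error structure.
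{\em Econometrica}, 74(4):967--1012.

\bibitem[Seong et~al.(2026)]{Seong2026}
Seong, G., Hong, S., and Jung, S. (2026).
Augmented James--Stein estimation for leading eigenvectors and eigenspaces in high dimensions.
arXiv no. 2609.34315.

\bibitem[Shkolnik(2022)]{Shkolnik2022}
Shkolnik, A. (2022).
James--Stein estimation of the first principal component.
{\em Stat}, 11(1):e419.

\bibitem[Shkolnik et~al.(2025)]{Shkolnik2025}
Shkolnik, A., Kercheval, A., Gurdogan, H., Goldberg, L.~R., and Bar, H. (2025).
Portfolio selection revisited.
{\em Annals of Operations Research}, 346(1):137--155.

\bibitem[Singer and Cucuringu(2010)]{Singer2010}
Singer, A. and Cucuringu, M. (2010).
Uniqueness of low-rank matrix completion by rigidity theory.
{\em SIAM Journal on Matrix Analysis and Applications}, 31(4):1621--1641.

\bibitem[Sturma et~al.(2025)]{Sturma2025}
Sturma, N., Kranzlm\"uller, M., Portakal, I., and Drton, M. (2025).
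Matching criterion for identifiability in sparse factor analysis.
arXiv no. 2502.02986.

\bibitem[Wilson and Worcester(1939)]{Wilson1939}
Wilson, E.~B. and Worcester, J. (1939).
The resolution of six tests into three general factors.
{\em Proceedings of the National Academy of Sciences}, 25:73--77.

\bibitem[Yoon and Jung(2024)]{Yoon2024}
Yoon, D. and Jung, S. (2024).
Adaptive reference-guided estimation of principal component subspace in high dimensions.
arXiv no. 2411.15899.

\end{thebibliography}

\clearpage
\section*{Supporting Information}

\subsection*{Appendix S1: Proof of Lemma \ref{lem:ident}}

It suffices to treat $r=k$. Indeed, for part (i) with $r>k$, keep $k$ linearly independent columns of $A$. If the reduced point is identified, then $W$ and $\xi$ are determined up to the group action, both globally and infinitesimally. The remaining columns of $A$ are then determined by $A=W^+(WA)$.

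Put $s=N-m\ge1$ and $d=s+k$, so that $c=\binom{s+1}2+ks$ and $d\le n-1$. For $\phi=(W,A,\xi)$, let $L$ be $A^\top$ stacked above $W$. Let $\Sym_d$ be the space of symmetric $d\times d$ matrices. Let $\cQ\subset\Sym_d$ consist of those whose lower right $k\times k$ block is zero. Then $\dim\cQ=c$.

\paragraph{Step 1: the derivative of $f$.}
Let $\rank W=m$. Choose a basis $K\in\Real^{N\times s}$ of $\ker W^\top$ and a matrix $B$ with $W^\top B=A$. The columns of
\[
J=\begin{pmatrix}0&-I_k\\K&B\end{pmatrix}
\]
form a basis of $\ker L^\top$. Let $y_1,\dots,y_n\in\Real^d$ be the rows of $C[K,B]$, and define
\[
\ev(Q)=(y_i^\top Qy_i)_{i\le n},\qquad Q\in\Sym_d .
\]

Linear functionals on the target space of $f$ correspond to matrices $\Psi\in\Sym_{k+N}$ with zero upper left $k\times k$ block, through
\[
\langle\Psi,f(\phi)\rangle=\tr(L^\top\Psi L)+\tr\{\Psi_{22}\Delta(\xi)\}.
\]
Such a $\Psi$ annihilates the image of $df_\phi$ exactly when $\Psi L=0$ and $C\Psi_{22}C^\top$ has zero diagonal. The annihilator is therefore
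\begin{equation}\label{eq:stress}
\{JQJ^\top:\ Q\in\cQ,\ \ev(Q)=0\}.
\end{equation}

The target has dimension $\binom{N+1}2+Nk$. This exceeds $\dim\bar\Phi=Nm+mk+n-\binom m2$ by $c-n$. Hence the kernel $\cN$ of $df_\phi$ on $\bar\Phi$ satisfies
\begin{equation}\label{eq:kernel}
\dim\cN=n-\dim\ev(\cQ).
\end{equation}
The same computation applies to the map $(f,A^\top A)$, with no restriction on the upper left block of $\Psi$. It gives
\begin{equation}\label{eq:kernel2}
\dim\{\dot\phi\in\cN:\ d(A^\top A)(\dot\phi)=0\}=n-\dim\ev(\Sym_d).
\end{equation}

Let $\dot\phi=(\dot W,\dot A,\dot\xi)$ represent an element of $\cN$. Pairing $df_\phi(\dot\phi)=0$ with $JQJ^\top$ shows that $\dot\xi\perp\ev(\cQ)$. If $\dot\xi=0$, then $\dot WW^\top+W\dot W^\top=0$. In that case $\dot W=WT$ with $T$ skew-symmetric and $\dot A=-TA$, so $\dot\phi$ is tangent to the orbit. Thus $\dot\phi\mapsto\dot\xi$ is an isomorphism from $\cN$ onto $\ev(\cQ)^\perp$.

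\paragraph{Step 2: two configurations.}
Every configuration $y_1,\dots,y_n$ that spans $\Real^d$ and sums to zero arises as in Step 1. To see this, write the matrix with these rows as $C[K,B]$. Take for $W$ \emph{any} basis of $\col(K)^\perp$, and put $A=W^\top B$ and $\xi=1_n$. Multiplying $W$ by a small constant places the point in $\Phi_\circ$.

We use the following fact. Let $\mathcal F$ be a finite-dimensional space of analytic functions on a connected analytic manifold $\mathcal Z$. For almost every $n$-tuple of points of $\mathcal Z$, the evaluations at any $\min(n,\dim\mathcal F)$ of the points are linearly independent on $\mathcal F$. This follows by induction on the number of points, since a nonzero analytic function vanishes only on a null set.

We apply it simultaneously to the linear forms, to the quadratic forms in $\cQ$, and to all quadratic forms, restricted to one of two sets $\mathcal Z\subset\Real^d$.

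(a) Take $\mathcal Z=\Real^d$. The three spaces have dimensions $d$, $c$ and $c+\binom{k+1}2$.

(b) Suppose $c\ge n$. Then $s\ge2$, because $s=1$ gives $c=k+1<m+2=n$. Also $(s,k)\ne(2,0)$, because this gives $c=3<n$. So $\rho:=s+\min(s,k)\ge3$. Choose an indefinite $Q_0\in\cQ$ of rank $\rho$. For $k=0$ take $\diag(1,\dots,1,-1)$. For $k\ge1$ take upper left block $I_s$ and an off-diagonal block of full rank.

In suitable linear coordinates, the form of $Q_0$ is $q_0=x_1x_2-q_1(x_3,\dots,x_d)$. It is irreducible, since a product of two linear forms has rank at most two. Take for $\mathcal Z$ the graph $x_2=q_1/x_1$ over $\{x_1>0\}$. Suppose a polynomial $q$ of degree at most two vanishes on $\mathcal Z$. Modulo $q_0$, the polynomial $x_1^2q$ equals a polynomial free of $x_2$, which must be zero. Hence $q_0$ divides $q$. The three restricted spaces therefore have dimensions $d$, $c-1$ and $c+\binom{k+1}2-1$.

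In both cases, any $d$ of the $n>d$ points are linearly independent. So there is a linear relation among the points with all coefficients nonzero. Multiply each point by its coefficient. The points now sum to zero and all the independence properties are preserved. In case (b) we still have $\ev(Q_0)=0$.

\paragraph{Step 3: proof of (i).}
Let $c>n$, and take a point $\phi_1$ from configuration (b). There $\ev(\cQ)=\Real^n$. By \eqref{eq:kernel}, $df_{\phi_1}$ has the largest possible rank, $\dim\bar\Phi$. By \eqref{eq:stress}, its annihilator contains $JQ_0J^\top$, which has rank $\rho$. The entries of $df_\phi$ are polynomials in $\phi$. Cramer's rule therefore extends $JQ_0J^\top$ to a rational function $\Psi(\phi)$ with values in the annihilator. So for almost every $\phi$, we have $\rank W=m$, the map $f$ is an immersion on $\bar\Phi$ at $\phi$, and the annihilator contains some $\Psi=JQJ^\top$ with $Q\in\cQ$ and $\rank Q\ge\rho$.

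For such a $Q$ we have $\col(Q)\supset\Real^s\times\{0\}$. If $k\le s$, this holds because $Q$ is invertible. If $k>s$, the bound $\rank Q\le s+\rank Q_{12}$ forces $\rank Q_{12}=s$, and the last $k$ columns of $Q$ span $\Real^s\times\{0\}$. Consequently
\begin{equation}\label{eq:contains}
\col(\Psi)\supset\{0\}\times\col(K).
\end{equation}

We now follow \citet{Connelly2005}. Let $\mathcal Y$ be the Zariski closure of the image of $f$. By generic smoothness, for almost every $\phi$ the image of $df_\phi$ is the whole Zariski tangent space of $\mathcal Y$ at $f(\phi)$. Let $\phi'=(W',A',\xi')$ be any point with $f(\phi')=f(\phi)$. By the chain rule, the image of $df_{\phi'}$ lies in that tangent space, so $\Psi$ annihilates it. Hence $\Psi L'=0$, and \eqref{eq:contains} gives $W'^\top K=0$. Therefore
\[
\Delta(\xi'-\xi)K=(WW^\top-W'W'^\top)K=0 .
\]
The first $s$ columns of $[K,B]^\top\Delta(\xi'-\xi)[K,B]=\sum_i(\xi_i'-\xi_i)y_iy_i^\top$ thus vanish. This means that $\xi'-\xi$ is orthogonal to $\ev(\cQ)$, which is $\Real^n$ by \eqref{eq:kernel}. So $\xi'=\xi$ and $W'=WO$ for an orthogonal $O$, and then $A'=O^\top A$. Almost every $\phi$ is therefore identified.

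Being identified does not depend on $\xi$, since $f$ is additive in $\xi$. It is also preserved by $(W,A)\mapsto(WO,O^\top AT)$, for $O$ orthogonal and $T$ invertible. These maps act transitively on the matrices $A$ of rank $k$ and preserve null sets of $W$. By Fubini's theorem, (i) holds for some $A$ of rank $k$, and hence for all.

\paragraph{Step 4: $\psi$ varies along $\cN$.}
Let $c\le n$. Use configuration (a) if $c<n$ and configuration (b) if $c=n$. By \eqref{eq:kernel}, $\dim\cN$ equals $n-c$ and $1$, respectively. We claim that $d\psi$ is not zero on $\cN$.

If $k\ge1$, then $\dim\ev(\Sym_d)>\dim\ev(\cQ)$ in both configurations, and \eqref{eq:kernel2} proves the claim. Let $k=0$, and suppose $\dot\phi\in\cN$ has $d\psi(\dot\phi)=0$. Then $K^\top\dot W=0$, so
\[
\Delta(\dot\xi)K=-(\dot WW^\top+W\dot W^\top)K=0 .
\]
This says that the vectors $\dot\xi_iy_i$ are all equal. If $s\ge2$, any two of the $y_i$ are independent, and so $\dot\xi=0$. If $s=1$, such $\dot\xi$ form a line, whereas $\dim\cN=n-1\ge2$. The claim follows.

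\paragraph{Step 5: proof of (ii) for $c<n$.}
In configuration (a), $\ev$ is injective on $\cQ$, so $f$ is a submersion by \eqref{eq:stress}. In local coordinates on $\bar\Phi$ it is $(t,x)\mapsto x$. By Step 4, some entry of $\psi$ is strictly monotone in some coordinate of $t$ near the chosen point. Fubini's theorem shows that $\psi$ is not almost everywhere a function of $x$. The quotient map onto $\bar\Phi$ is a submersion, so the same conclusion holds on $\Phi_\circ$.

\paragraph{Step 6: proof of (ii) for $c=n$.}
Now $\bar\Phi$ and the target have equal dimension. In configuration (b), the annihilator \eqref{eq:stress} is spanned by $\Psi_0=JQ_0J^\top$, and $\cN$ is spanned by one vector $\dot\phi$. The vector $\dot\xi$ is the linear relation among the $n$ evaluations on $\cQ$. Any $n-1$ of them are independent, so every $\dot\xi_i$ is nonzero. Put
\[
Z=[K,B]^\top\Delta(\dot\xi)=[y_1,\dots,y_n]\diag(\dot\xi)\,C .
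\]
The product of the first two factors on the right has rank $d$, and $\col(C)$ is a hyperplane. Thus $\rank Z\ge d-1$. A quadratic form of rank at least three does not vanish on a hyperplane, so $Z^\top Q_0Z\ne0$.

The equation $df_\phi(\dot\phi)=0$ reads
\[
\dot LL^\top+L\dot L^\top=\begin{pmatrix}*&0\\0&-\Delta(\dot\xi)\end{pmatrix}.
\]
Multiplying on the left by $J^\top$ and keeping the last $N$ columns gives $J^\top\dot LW^\top=-Z$. It follows that $ZK=0$ and $J^\top\dot L=-ZW(W^\top W)^{-1}$. Hence
\begin{equation}\label{eq:fold}
\frac12\frac{d^2}{dt^2}\langle\Psi_0,f(\phi+t\dot\phi)\rangle
=\tr(\dot L^\top\Psi_0\dot L)=\tr\{Z^\top Q_0Z\,(WW^\top)^+\}.
\end{equation}
The matrix $Z^\top Q_0Z$ is nonzero, is supported on $\col(K)^\perp$, and does not depend on the choice of $W$ in Step 2. That choice makes $(WW^\top)^+$ an arbitrary positive definite form on $\col(K)^\perp$. We can therefore choose $W$ so that \eqref{eq:fold} is nonzero. It stays nonzero when $W$ is scaled down to bring the point into $\Phi_\circ$.

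At this point $df$ has corank one, and the second derivative along its kernel is transverse to its image. So $f$ has a fold: by the Morse lemma with parameters, there are local coordinates in which
\[
f(t,x)=(t^2,x),\qquad t\in\Real
\]
\citep[Chapter III, Section 4]{Golubitsky1973}. Step 4 gives $\partial_t\psi\ne0$ at the origin. Hence $\psi(t,x)\ne\psi(-t,x)$ for all $(t,x)$ near the origin with $t\ne0$, although $f(t,x)=f(-t,x)$. The reflection in $t$ preserves null sets, so $\psi$ cannot equal a function of $f$ almost everywhere. As in Step 5, this carries over to $\Phi_\circ$. \qed

\subsection*{Appendix S2: Factor analysis on the Ledermann bound}

The classical factor model with $n$ variables and $m<n$ factors lies on the Ledermann bound when $(n-m)^2=n+m$. The cases are $(n,m)=(3,1),(6,3),(10,6),\dots$. The first is well known to be generically identifiable, and \citet{Wilson1939} found two solutions in the second. The fold constructed above decides all the others.

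\begin{prop}\label{prop:ledermann}
Suppose $3\le m<n$ and $(n-m)^2=n+m$. There is a nonempty open set of positive definite $n\times n$ matrices, each of which has two decompositions $WW^\top+\diag(\xi)$ with $W\in\Real^{n\times m}$ and with different positive vectors $\xi$. In particular, the model is not generically identifiable.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:ledermann}]
Repeat Steps 1, 2(b) and 6 of Appendix S1 with $C=I_n$, $N=n$ and $k=0$. Then $s=n-m\ge3$ and $c=\binom{s+1}2=n$. The points $y_i$ no longer need to sum to zero, and $Z$ has full rank $s$. Nothing else changes, so $f$ has a fold at a point with $\xi=1_n$. Each matrix in an open half-neighborhood of its image has two preimages in $\bar\Phi$ with positive $\xi$. The two vectors $\xi$ differ, because $\xi$ determines $WW^\top$ and hence the orbit of $W$.
\end{proof}

\end{document}
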